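\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}

\title{Order-Optimal Disturbance Estimation for High-Degree-of-Freedom Euler-Lagrangian Systems Using Noisy Positions under Unknown Contact Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a scalar fault of an Euler-Lagrangian system can be estimated from positions measured with error $\epsilon$, while an arbitrary unknown contact force of magnitude at most $D\le\infty$ acts in other directions. We assume a known smooth model with viscous friction, bounded input, fault and velocity, a finite horizon, and a region in which certain ranks are constant. For a fault with rate at most $L$, the smallest worst-case error over all estimators is of order
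\[
\epsilon\,\min\{D,1/\epsilon\}^{2^{-\ell}}+L^{2/3}\epsilon^{1/3},
\]
where $\ell$ is the depth of the fault among the iterated symmetric products of the contact directions. An explicit observer attains this order. For a constant fault and an unbounded force, the possible orders are therefore $1,\epsilon^{1/2},\epsilon^{3/4},\epsilon^{7/8},\ldots$ and $\epsilon$. Under a linear matrix inequality, these orders persist locally without any velocity bound. The depth generically increases with the number of joints. For almost every revolute arm with an unbounded point contact force at its tip, near almost every configuration, the worst-case error stays away from zero as $\epsilon\to0$ if the arm has at most nine joints. With ten or more joints it tends to zero for generic fault directions.
\end{abstract}

\noindent\textbf{Keywords:} fault detection and isolation, disturbance estimation, Euler-Lagrangian system, unknown input observer, matching condition, measurement noise, symmetric product.

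\section{Introduction}

A robot that works in contact with its environment is subject to two kinds of external torque. One comes from the task. Its point of application is known, but it may be large and may vary quickly. The other comes from a collision or an actuator fault, and has to be noticed while it is still small~\cite{haddadin}. If the joint velocities are measured, the momentum observer~\cite{deluca} filters each external torque separately, and a redundant robot can remove the task force by a projection~\cite{magrini}. Neither the size nor the waveform of that force matters. Most robots, however, measure only positions. In this paper, we ask how much of this decoupling survives.

With position measurements, the matching condition of unknown input observers~\cite{hautus,edwards} fails. Geometric conditions for exact decoupling by a smooth residual generator are given in~\cite{depersis}, but they do not say what accuracy is possible when they are violated. Sliding mode observers~\cite{davila,zhang2020} dominate the unknown torque by gains that depend on a bound for it, and the observers in~\cite{romero} reject constant disturbances. The effect of bounded noise is well understood for signal differentiation. A second derivative with Lipschitz constant $L$ can be recovered with error of order $L^{2/3}\epsilon^{1/3}$~\cite{levant,vasiljevic}, and optimal differentiators of every order have recently been characterized~\cite{seeber}. These results need a bound on a higher derivative of the measured signal, which an arbitrary contact force does not provide.

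Zhang and Wollherr~\cite{zhang2023} proposed a sliding mode observer for systems with a high degree of freedom (DoF) that needs neither the matching condition nor velocity feedback. Its switching gain contains a bound on the external torque. A numerically differentiated velocity enters its feedforward term, and the resulting error is added to the estimated disturbance and assumed to be small. This raises the question whether such an error can be made small by any method, independently of the forces that act on the robot. To our knowledge, the question has not been answered.

The main contribution of this paper is an answer with matching upper and lower bounds. For a known smooth model, bounded velocity and a constant-rank region, the optimal worst-case error over a finite horizon is of order
\begin{equation}\label{eq:rate}
\epsilon\,\min\{D,1/\epsilon\}^{2^{-\ell}}+L^{2/3}\epsilon^{1/3},
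\end{equation}
uniformly in the noise level $\epsilon$, the force bound $D$ and the fault rate $L$. The depth $\ell$ is computed from the inertia matrix and the force directions. The obstruction is a vibration below the noise level, which produces an average inertial force. Slower vibrations carry this force into further directions, and each such step takes a square root of the noise amplification. Additional joints generically require additional steps, so a high DoF improves the attainable accuracy.

It is known that vibrations generate forces along symmetric products~\cite{bullo2002,bressan}, and iterations of this effect are used for trajectory tracking in~\cite{barbero}. Our lower bound builds on that idea. What is new is the largest force that can be generated without leaving a tube of radius $\epsilon$, and an observer whose error is no larger in order. Sec.~\ref{sec:main} contains the observer, the lower bound, and a linear matrix inequality (LMI) that locally removes the velocity bound for constant faults. Sec.~\ref{sec:case} computes the depth for three classes of mechanisms, and Sec.~\ref{sec:concl} gives the conclusions.

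\section{Main Results}\label{sec:main}

We first define the optimal error and the depth of a fault. We then bring the system into a layered form and design an observer with one bandwidth per layer. Afterwards, we show that no estimator has a smaller order of error.

\subsection{Problem Formulation}

Consider the $n$-DoF system
\begin{equation}\label{eq:model}
M(q)\ddot q+N(q,\dot q)+G(q)+F(q)\dot q=\tau+J^{\top}(q)f+E(q)\theta,\qquad 0\le t\le T.
\end{equation}
Here $M(q)>0$ is the inertia matrix, $N$ is the Coriolis and centrifugal vector, $G$ is gravity, $F\dot q$ is viscous friction, and $\tau$ is the known input. The contact force $f(t)\in\R^m$, $1\le m<n$, and the fault $\theta(t)\in\R$ are unknown. All coefficients are smooth and known. If several faults are possible, each one is isolated by including the others in $f$. A \emph{motion} is a solution of (\ref{eq:model}) with absolutely continuous $\dot q$, together with its inputs. The measurement is any measurable signal $y$ with
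\[
\|y(t)-q(t)\|\le\epsilon\quad\text{for all }t.
\]

\begin{assumption}\label{as:bounds}
A closed ball $\Omega\subset\R^n$ and numbers $V,U>0$, $D\in[1,\infty]$, $L\in[0,1]$ are given. The admissible motions are those with
\[
q\in\Omega,\quad \|\dot q\|\le V,\quad \|\tau\|\le U,\quad \|f\|\le D,\quad |\theta|\le1,
\]
and with $\theta$ Lipschitz with constant $L$. For $D=\infty$, $f$ is any integrable signal. There is a nominal motion $q_*$ with input $\tau_*$, $\|\tau_*\|\le U$, and $f=0$, $\theta=0$, which stays in the interior of $\Omega$ and satisfies $\|\dot q_*\|<V$.
\end{assumption}

Rest under gravity compensation is an example of a nominal motion. The quantity investigated in this paper is
\begin{equation}\label{eq:risk}
\cR(\epsilon,D,L)=\inf_{\hat\theta}\ \sup\ |\hat\theta(y,\tau)-\theta(T)|.
\end{equation}
The infimum is over all maps from records $(y,\tau)$ on $[0,T]$ to $\R$, and the supremum is over all admissible motions and their measurements.

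Let $\Gamma(q)$ be the symmetric bilinear map with $\Gamma(q)[\dot q,\dot q]=M^{-1}(q)N(q,\dot q)$. The \emph{symmetric product}~\cite{crouch,lewis} of two vector fields is
\[
\langle X:Y\rangle=\frac{\partial Y}{\partial q}X+\frac{\partial X}{\partial q}Y+2\Gamma[X,Y].
\]
For a scalar function $\varphi$ with derivative $X\varphi$ along $X$, it satisfies
\begin{equation}\label{eq:leibniz}
\langle X:\varphi Y\rangle=\varphi\langle X:Y\rangle+(X\varphi)Y.
\end{equation}
Let $Y_1,\ldots,Y_m$ be the columns of $M^{-1}J^\top$, and let $Y_\theta=M^{-1}E$. For $j\ge-1$, let $\cD_j(q)$ be the span of the fields
\[
Y_{a_1},\quad \langle Y_{a_2}:Y_{a_1}\rangle,\quad \langle Y_{a_3}:\langle Y_{a_2}:Y_{a_1}\rangle\rangle,\quad\ldots
\]
with at most $j+2$ factors and $a_i\in\{1,\ldots,m\}$.

\begin{assumption}\label{as:rank}
On an open ball containing $\Omega$, the matrix $[\,J^\top~E\,]$ has rank $m+1$, and each of $\cD_j$ and $\cD_j+\spn Y_\theta$ has constant dimension.
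\end{assumption}

The \emph{depth} of the fault is
\[
\ell=\min\{j\ge0: Y_\theta\in\cD_j\},
\]
with $\ell=\infty$ if there is no such $j$. We use the conventions $2^{-\infty}=0$ and $\infty-1=\infty$.

\begin{remark}
Independence of $E$ from the columns of $J^\top$ is needed even without noise. If $\cD_j=\cD_{j+1}$ has constant dimension, then (\ref{eq:leibniz}) shows that all later $\cD_i$ coincide with it. Hence only finitely many dimensions are involved, and they are constant near every point of an open dense set.
\end{remark}

Throughout, $\epsilon\le1$ is sufficiently small. The threshold for $\epsilon$, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the model, $\Omega,V,U,T$ and the nominal motion. They do not depend on $\epsilon$, $D$, $L$ or the actual motion. The $i$-th unit vector is denoted by $\one_i$.

\subsection{System Transformation}

Vector bundles over a ball are trivial. By Assumption~\ref{as:rank}, we can therefore choose a smooth invertible matrix
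\[
Z(q)=[\,Y_1~\cdots~Y_m~~Z_1~\cdots~Z_{n-m}\,],\qquad Z_{n-m}=Y_\theta,
\]
whose columns $Z_i$ are grouped into \emph{layers} as follows. For every $0\le j<\ell$, the fields $Y_a$ and the layers $0,\ldots,j$ form a basis of $\cD_j$. The remaining columns, which include $Y_\theta$, form layer $\ell$. If $\ell=\infty$, all but finitely many layers are empty. Define
\[
v=\begin{bmatrix}u\\ w\end{bmatrix}=Z^{-1}(q)\dot q,\qquad u\in\R^m,\quad w\in\R^{n-m},
\]
and let $w_j$ be the part of $w$ in layer $j$. Let $W(q)$ consist of the last $n-m$ rows of $Z^{-1}(q)$, and put $\cS_j=W\cD_j$. For $j<\ell$, $\cS_j$ is the constant coordinate subspace of the layers $0,\ldots,j$.

\begin{lemma}\label{lm:form}
System (\ref{eq:model}) is equivalent to $\dot u=f+\phi(q,v,\tau)$ together with
\begin{equation}\label{eq:form}
\begin{split}
\dot q&=Z(q)v,\\
\dot w&=B(q)[u,u]+\sum_{a=1}^m u_aA_a(q)w+Q(q)[w,w]+P(q)v+g(q,\tau)+b\theta,
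\end{split}
\end{equation}
where $b=\one_{n-m}$, all coefficients are smooth, and $B,Q$ are symmetric bilinear maps. Moreover,
\begin{equation}\label{eq:span}
\cS_0=\spn\{B[\one_a,\one_{a'}]\},\qquad \cS_j=\cS_{j-1}+\sum_aA_a\cS_{j-1}
\end{equation}
for all finite $j$ with $1\le j\le\ell$. In particular, $B$ takes values in layer $0$, and layer $j$ of $A_aw$ depends only on the $w_i$ with $i\ge j-1$.
\end{lemma}

\begin{proof}
Denote all the columns of $Z$ by $X_1,\ldots,X_n$. Differentiation of $\dot q=Zv$ gives
\[
\ddot q+\Gamma[\dot q,\dot q]=Z\dot v+\frac12\sum_{i,k}v_iv_k\langle X_i:X_k\rangle .
\]
Substituting (\ref{eq:model}) and multiplying by $Z^{-1}$ yields the equations, with
\[
B[\one_a,\one_{a'}]=-\tfrac12W\langle Y_a:Y_{a'}\rangle,\qquad A_a\one_i=-W\langle Y_a:Z_i\rangle .
\]
By (\ref{eq:leibniz}), $\cD_j$ is spanned by $\cD_{j-1}$ and the products of the $Y_a$ with any smooth basis of $\cD_{j-1}$. Using the basis contained in $Z$ proves (\ref{eq:span}).
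\end{proof}

The contact force does not appear in (\ref{eq:form}). Conversely, every Lipschitz signal $u$ is realized by the force $f=\dot u-\phi$. Thus $u$ can be regarded as the unknown input of (\ref{eq:form}).

\subsection{Observer Design}

Let $\Delta=\min\{D,1/\epsilon\}$ and $\omega_j=\Delta^{2^{-j}}$. We use the bandwidths
\[
\mu_u=\sqrt{\frac{\Delta}{\epsilon}}+\frac1{t+\epsilon},\qquad
\mu_w=\frac1{\sqrt\epsilon}+\frac1{t+\epsilon},\qquad
\nu_j=\sqrt{\omega_j}+\Big(\frac L\epsilon\Big)^{1/3}+\frac1{t+\epsilon}.
\]
Each of them, denoted by $\nu$, satisfies $\nu\ge1$, $|\dot\nu|\le\nu^2$ and $\epsilon\nu(0)\ge1$. Since $\omega_{j-1}=\omega_j^2$, we also have
\begin{equation}\label{eq:gains}
\nu_i\le\nu_j^2\ \ (i\ge j-1),\qquad \epsilon\mu_u^2\le\nu_0^2,\qquad \epsilon\mu_w^2\le\nu_j^2,\qquad L\le\epsilon\nu_\ell^3 .
\end{equation}

The observer has three stages and a constant gain $\kappa\ge1$. The first stage produces a rough velocity signal,
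\begin{equation}\label{eq:ob1}
\epsilon\dot{\bar q}=y-\bar q,\qquad \bar v=\begin{bmatrix}\bar u\\ \bar w\end{bmatrix}=Z^{-1}(\bar q)\dot{\bar q}.
\end{equation}
The second stage smooths it,
\begin{equation}\label{eq:ob2}
\begin{aligned}
\dot{\check u}&=\kappa\mu_u(\bar u-\check u),&\qquad \dot{\tilde u}&=\kappa\mu_u(\check u-\tilde u),\\
\dot{\check w}&=\kappa\mu_w(\bar w-\check w),& \dot{\tilde w}&=\kappa\mu_w(\check w-\tilde w).
\end{aligned}
\end{equation}
With $K$ the diagonal matrix that multiplies layer $j$ by $\nu_j$, the third stage is
\begin{equation}\label{eq:ob3}
\begin{split}
\dot{\hat w}={}&B(\bar q)[\tilde u,2\bar u-\tilde u]+\sum_a\bar u_aA_a(\bar q)\hat w+Q(\bar q)[\tilde w,2\bar w-\tilde w]\\
&+P(\bar q)\bar v+g(\bar q,\tau)+b\hat\theta+\kappa K(\bar w-\hat w),\\
\dot{\hat\theta}={}&\kappa^2\nu_\ell^2\,b^\top(\bar w-\hat w).
\end{split}
\end{equation}
We set $\bar q(0)=y(0)$ and start all other states at zero. The observer has $4n-m+1$ states. The arguments of $B$ and $Q$ cancel the first-order error of the smoothed signals. This is the bias correction known from the statistical estimation of quadratic functionals~\cite{bickel}.

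The following lemma allows the layers to evolve on unrelated time scales.

\begin{lemma}\label{lm:gain}
Let $H_j$ be finitely many Hurwitz matrices and $\nu_j$ positive continuous functions. Suppose that $\xi=(\xi_j)$ and $h_j$ are absolutely continuous and
\[
\dot\xi_j=\kappa\nu_jH_j\xi_j+\nu_j\rho_j+\dot h_j,\qquad
\|\rho_j\|\le c_0\|\xi\|+c_1,\quad \|h_j\|\le c_1,\quad \|\xi(0)\|\le c_1 .
\]
There is $C_H$, depending only on the $H_j$, such that $\kappa\ge\max\{1,2C_Hc_0\}$ implies $\|\xi(t)\|\le2C_Hc_1$ for all $t$.
\end{lemma}

\begin{proof}
The derivative of $\xi_j-h_j$ is $\kappa\nu_jH_j(\xi_j-h_j)+\nu_j(\kappa H_jh_j+\rho_j)$. Variation of constants in the time variable $\kappa\int_0^t\nu_j$ gives
\[
\sup_{[0,t]}\|\xi\|\le C_Hc_1+\frac{C_Hc_0}{\kappa}\sup_{[0,t]}\|\xi\| .
\]
The last term is absorbed by the left side.
\end{proof}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:bounds} and~\ref{as:rank}, there are $\kappa$ and $C$, independent of $\epsilon,D,L$ and $T$, such that the observer (\ref{eq:ob1})--(\ref{eq:ob3}) satisfies the following for all admissible motions, all measurements and all $t\in[0,T]$.

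(a). $\|\hat w_j(t)-w_j(t)\|\le C\epsilon\nu_j(t)$ in every layer $j$.

(b). $\displaystyle|\hat\theta(t)-\theta(t)|\le C\Big(\epsilon\Delta^{2^{-\ell}}+L^{2/3}\epsilon^{1/3}+\frac{\epsilon}{(t+\epsilon)^2}\Big)$.
\end{theorem}

\begin{proof}
In each application of Lemma~\ref{lm:gain} below, $c_1$ may depend on $\kappa$ but $c_0$ does not. Hence one sufficiently large $\kappa$ serves for all of them.

\emph{First stage.} Equation (\ref{eq:ob1}) gives $\|\bar q-q\|\le(1+V)\epsilon$ and $\|\dot{\bar q}\|\le2+V$. Let $\chi=Z^{-1}(q)(\bar q-q)$, with parts $\chi_u,\chi_w$. Then
\begin{equation}\label{eq:chi}
\bar v-v=\dot\chi+O(\epsilon),\qquad \chi=O(\epsilon).
\end{equation}
The signal $\bar v$ is bounded, and so are the states of (\ref{eq:ob2}).

\emph{Second stage.} We claim that
\begin{equation}\label{eq:pilot}
\tilde u-u=O(\epsilon\mu_u),\quad \dot{\tilde u}=O(\epsilon\mu_u^2),\qquad
\tilde w-w=O(\epsilon\mu_w),\quad \dot{\tilde w}=O(\epsilon\mu_w^2).
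\end{equation}
If $D>1/\epsilon$, then $\epsilon\mu_u\ge1$ and the claim for $u$ follows from boundedness. Otherwise $\dot u=O(D)=O(\epsilon\mu_u^2)$. The vector $\xi=(\check u-u,\tilde u-u)/(\epsilon\mu_u)$ satisfies
\[
\dot\xi=\kappa\mu_u\begin{bmatrix}-I&0\\ I&-I\end{bmatrix}\xi-\frac{\dot\mu_u}{\mu_u}\xi-\frac1{\epsilon\mu_u}\begin{bmatrix}\dot u\\ \dot u\end{bmatrix}+\frac\kappa\epsilon\begin{bmatrix}\dot\chi_u+O(\epsilon)\\0\end{bmatrix},
\]
so it is bounded by Lemma~\ref{lm:gain}. The bound on $\dot{\tilde u}$ then follows from (\ref{eq:ob2}). The same argument applies to $w$ for every $D$, because $\dot w=O(1)=O(\epsilon\mu_w^2)$ by (\ref{eq:form}).

\emph{Third stage.} All arguments of $B$ are bounded. With $B=B(q)$, (\ref{eq:chi}) gives
\[
\begin{split}
B(\bar q)[\tilde u,2\bar u-\tilde u]-B[u,u]
&=2B[\tilde u,\dot\chi_u]-B[\tilde u-u,\tilde u-u]+O(\epsilon)\\
&=\frac{d}{dt}\big(2B[\tilde u,\chi_u]\big)-2B[\dot{\tilde u},\chi_u]-B[\tilde u-u,\tilde u-u]+O(\epsilon).
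\end{split}
\]
The two middle terms lie in layer $0$. By (\ref{eq:pilot}) and (\ref{eq:gains}), they are $O(\epsilon^2\mu_u^2)=O(\epsilon\nu_0^2)$. The corresponding terms for $Q$ are $O(\epsilon^2\mu_w^2)$, which is $O(\epsilon\nu_j^2)$ for every $j$. The terms $(\bar u_a-u_a)A_a(q)w$ and $P(q)(\bar v-v)$ are integrated by parts in the same way, since $q$ and $w$ have bounded derivatives. Therefore, $e=\hat w-w$ and $e_\theta=\hat\theta-\theta$ obey
\begin{equation}\label{eq:err}
\begin{split}
\dot e&=-\kappa Ke+be_\theta+\sum_a\bar u_aA_a(\bar q)e+\kappa K\big(\dot\chi_w+O(\epsilon)\big)+\dot\zeta+r,\\
\dot e_\theta&=\kappa^2\nu_\ell^2\,b^\top\big(-e+\dot\chi_w+O(\epsilon)\big)-\dot\theta,
\end{split}
\end{equation}
where $\zeta=O(\epsilon)$ and $r_j=O(\epsilon\nu_j^2)$. Let $b_\ell$ be the part of $b$ in layer $\ell$, and define
\[
\xi_j=\frac{e_j}{\epsilon\nu_j},\quad H_j=-I\quad(j<\ell),\qquad
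\xi_\ell=\Big(\frac{e_\ell}{\epsilon\nu_\ell},\frac{e_\theta}{\kappa\epsilon\nu_\ell^2}\Big),\quad
H_\ell=\begin{bmatrix}-I&b_\ell\\-b_\ell^\top&0\end{bmatrix}.
\]
These matrices are Hurwitz, and the feedback terms of (\ref{eq:err}), together with $be_\theta$, become $\kappa\nu_jH_j\xi_j$. By Lemma~\ref{lm:form} and (\ref{eq:gains}), the matrices $A_a$ contribute at most
\[
C\sum_{i\ge j-1}\frac{\nu_i}{\nu_j}\|\xi_i\|\le C\nu_j\|\xi\|
\]
to $\dot\xi_j$. Differentiation of the scaling contributes at most $2\nu_j\|\xi\|$. These two bounds determine $c_0$ and are independent of $\kappa$.

The terms $r$, $\dot\theta$ and $O(\epsilon)$ contribute $O(\nu_j)$. The terms $\dot\chi_w$ become derivatives of components of the bounded signal $\kappa\chi_w/\epsilon$. Finally, $\dot\zeta_j/(\epsilon\nu_j)$ differs by $O(1)$ from the derivative of the bounded signal $\zeta_j/(\epsilon\nu_j)$. Since $\xi(0)=O(1)$, Lemma~\ref{lm:gain} shows that $\xi$ is bounded. This gives (a) and $|e_\theta|\le C\epsilon\nu_\ell^2$, which is (b).
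\end{proof}

\begin{remark}
With $\Delta=1/\epsilon$, the observer uses no information about the size of the contact force. It does use the noise level. Unlike the observer of~\cite{zhang2023}, it involves matrix inverses through $Z$.
\end{remark}

\subsection{Limits of Disturbance Estimation}

If two admissible motions have the same input $\tau$ and satisfy $\|q-q'\|\le\epsilon$, then $y=q$ is a measurement of both. As usual in optimal recovery~\cite{micchelli}, this implies
\begin{equation}\label{eq:two}
\cR\ge\tfrac12|\theta(T)-\theta'(T)|.
\end{equation}
To construct such motions, we call a signal $h$ \emph{negligible}, and write $h\equiv0$, if $\int_0^th=O(\epsilon)$ uniformly on $[0,T]$. Integration by parts, once and twice respectively, gives two rules.

(N1). A negligible signal remains negligible after multiplication by a uniformly bounded and uniformly Lipschitz signal.

(N2). If $h=O(\epsilon\lambda)$ and $\dot h,\ddot h=O(\epsilon\lambda^2)$, where $\lambda>0$, then $h(t)\cos\lambda t\equiv0$.

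Let $v_*=(u_*,w_*)$ be the nominal velocity variables. Fix $\varrho>0$ such that every $(q,v)$ within $2\varrho$ of the nominal trajectory satisfies $q\in\Omega$ and $\|Z(q)v\|\le V$.

\begin{lemma}\label{lm:shadow}
Let $u$ be Lipschitz and $\theta$ bounded. Suppose that an absolutely continuous pair $(q^\circ,w^\circ)$ satisfies (\ref{eq:form}) with inputs $u,\theta,\tau_*$ up to negligible terms, and that $(q^\circ,u,w^\circ)$ stays within $\varrho$ of $(q_*,u_*,w_*)$. Then there is a motion with the same $u,\theta,\tau_*$ such that $q\in\Omega$, $\|\dot q\|\le V$ and $(q,w)=(q^\circ,w^\circ)+O(\epsilon)$.
\end{lemma}

\begin{proof}
Solve (\ref{eq:form}) from $(q^\circ(0),w^\circ(0))$. As long as the distance $d(t)$ between the two pairs is at most $\varrho$, we have $d(t)\le C\epsilon+C\int_0^td$. Gronwall's inequality gives $d=O(\epsilon)$, so the solution extends to $[0,T]$. It is realized by $f=\dot u-\phi(q,v,\tau_*)$.
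\end{proof}

The next lemma is the main step. In it, $\Delta$ is a free parameter, the constants do not depend on it, and again $\omega_j=\Delta^{2^{-j}}$.

\begin{lemma}\label{lm:hide}
Let $\ell<\infty$. There are $c,C,\sigma>0$ with the following property. Whenever $(2m)^{2^\ell}\le\Delta\le\sigma^2/\epsilon$, there are two motions with input $\tau_*$ and constant faults $0$ and $c\epsilon\omega_\ell\le1$, whose positions differ by at most $C\epsilon$. Both satisfy $q\in\Omega$, $\|\dot q\|\le V$ and $\|f\|\le C\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a common reference.} For $\sigma\le1$, set
\[
u^\circ_a=u_{*a}+\sigma\sum_{j=1}^{\ell}\cos(a\omega_jt),\qquad a=1,\ldots,m .
\]
Let $(q^\circ,w^\circ)$ solve (\ref{eq:form}) from $(q_*(0),w_*(0))$ with $u=u^\circ$, $\theta=0$, $\tau=\tau_*$, and with the term
\[
\epsilon\Delta\sum_aB(q^\circ)[\one_a,\one_a]
\]
added to $\dot w^\circ$. By Gronwall's inequality, $(q^\circ,u^\circ,w^\circ)$ stays within $C_0\sigma$ of the nominal trajectory for small $\sigma$, with $C_0$ independent of $\sigma$. Fix $\sigma$ such that $(C_0+2\sqrt m)\sigma\le\varrho/2$. The signals $q^\circ,w^\circ,u_*$ are uniformly bounded and Lipschitz. Below, all coefficients are evaluated at $q^\circ$, and
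\[
\cL\pi=\dot\pi-\sum_au^\circ_aA_a\pi .
\]

\emph{Step 2: descent through the layers.} Say that a smooth scalar signal $\gamma$ has \emph{level} $j$ if $\gamma^{(k)}=O(\epsilon\omega_j^{1+k/2})$ for each $k\ge0$. Let $1\le j\le\ell$, let $\gamma$ have level $j$, and let $z$ be a constant vector that belongs to $\cS_j(q)$ for all $q$. We claim that
\begin{equation}\label{eq:descent}
\gamma z\equiv\cL\pi+\sum_{\one_i\in\cS_{j-1}}\gamma_i\one_i,
\end{equation}
where each $\gamma_i$ has level $j-1$ and
\begin{equation}\label{eq:pi}
\pi\equiv0,\qquad \pi=O(\sqrt\epsilon),\qquad \dot\pi=O(1).
\end{equation}

By (\ref{eq:span}) and the constant ranks, there are smooth functions $\alpha_{ai}$ such that
\[
z=\sum_i\alpha_{0i}(q)\one_i+\sum_{a\ge1,\,i}\alpha_{ai}(q)A_a(q)\one_i ,
\]
where $\one_i$ runs through the unit vectors of $\cS_{j-1}$. Extend the Lipschitz signal $\alpha_{ai}(q^\circ(t))$ by constants outside $[0,T]$, and convolve it with a smooth kernel of width $1/\omega_j$. This changes it by $O(1/\omega_j)$, and the $k$-th derivative of the result is $O(\omega_j^{k-1})$ for $k\ge1$. Let $\beta_{ai}$ be the product of the result with $\gamma$. Then
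\begin{equation}\label{eq:expand}
\gamma z=\sum_i\beta_{0i}\one_i+\sum_{a\ge1,\,i}\beta_{ai}A_a\one_i+O(\epsilon),
\end{equation}
and
\begin{equation}\label{eq:beta}
\beta_{ai}^{(k)}=O(\epsilon\omega_j^{1+k/2})\ \ (k\le2),\qquad \beta_{ai}^{(k)}=O(\epsilon\omega_j^{1+k})\ \ (\text{all }k).
\end{equation}
Choose
\[
\pi=-\frac2\sigma\sum_{a\ge1,\,i}\beta_{ai}\cos(a\omega_jt)\,\one_i .
\]
It satisfies (\ref{eq:pi}) by (N2), (\ref{eq:beta}) and $\epsilon\omega_j^2\le\epsilon\Delta\le1$.

The product of $\pi$ with $u^\circ_{a'}-u_{*a'}$ contains the frequencies $a\omega_j\pm a'\omega_{j'}$. Consecutive numbers among $\omega_1,\ldots,\omega_\ell$ have ratio at least $\omega_\ell\ge2m$. Hence each of these frequencies has modulus at least $\omega_j/2$, except for the zero frequency with $a'=a$ and $j'=j$. By (N2) and (N1), all oscillating terms are negligible, and so is $u_{*a'}A_{a'}\pi$. What remains is
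\[
-\sum_{a'}u^\circ_{a'}A_{a'}\pi\equiv\sum_{a\ge1,\,i}\beta_{ai}A_a\one_i .
\]
Together with (\ref{eq:expand}), this is (\ref{eq:descent}) with $\sum_i\gamma_i\one_i=\sum_i\beta_{0i}\one_i-\dot\pi$. By (\ref{eq:beta}), we have $\gamma_i^{(k)}=O(\epsilon\omega_j^{k+2})=O(\epsilon\omega_{j-1}^{1+k/2})$. The claim follows.

The constant $\epsilon\omega_\ell$ has level $\ell$, and $b\in\cS_\ell(q)$ by the definition of the depth. Starting from $\epsilon\omega_\ell b$, apply (\ref{eq:descent}) to every term for $j=\ell,\ldots,1$. We are left with a fixed number of terms $\gamma z$, where $\gamma$ has level $0$ and $z\in\cS_0$. Expand each $z$ smoothly in the vectors $B[\one_a,\one_{a'}]$, and smooth the coefficients as above with width $1/\Delta$. This gives a signal $\pi$ satisfying (\ref{eq:pi}) and a symmetric $m\times m$ matrix $\Sigma(t)$ such that
\begin{equation}\label{eq:final}
\epsilon\omega_\ell b\equiv\cL\pi+\sum_{a,a'}\Sigma_{aa'}B[\one_a,\one_{a'}],\qquad
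\|\Sigma^{(k)}\|\le C_1\epsilon\Delta^{1+k/2}\quad(k\le2),
\end{equation}
for some $C_1\ge1$.

\emph{Step 3: the hidden vibration.} Let $c=1/(2C_1)$ and $s\in\{0,c\}$. Define
\[
\lambda=\sqrt{\Delta/\epsilon},\qquad S=(\epsilon\Delta I-s\Sigma)^{1/2},\qquad
\psi=\sqrt2\,S\,[\,\cos\lambda t~\cdots~\cos m\lambda t\,]^\top .
\]
The eigenvalues of $S^2/(\epsilon\Delta)$ lie in $[1/2,3/2]$, where the matrix square root is smooth. Hence $\|\psi\|\le2\sqrt m\,\sigma$ and $S^{(k)}=O(\sqrt{\epsilon\Delta}\,\Delta^{k/2})$ for $k\le2$. Also, $(u^\circ-u_*)^{(k)}=O(\Delta^{k/2})$. Since $\epsilon\lambda=\sqrt{\epsilon\Delta}\le1$ and $\epsilon\lambda^2=\Delta$, rules (N2) and (N1) give
\begin{equation}\label{eq:psi}
\psi\equiv0,\qquad u^\circ\psi^\top\equiv0,\qquad \psi\psi^\top\equiv\epsilon\Delta I-s\Sigma .
\end{equation}

Insert the pair $(q^\circ,w^\circ+s\pi)$ into (\ref{eq:form}) with $u=u^\circ+\psi$ and $\theta=s\epsilon\omega_\ell$. Write $\delta v=(\psi,s\pi)$. The defect of the first equation is $Z\delta v\equiv0$. The defect of the second equation is
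\[
\begin{split}
&B[\psi,\psi]-\epsilon\Delta\sum_aB[\one_a,\one_a]-s\cL\pi+s\epsilon\omega_\ell b\\
&\quad+2B[u^\circ,\psi]+\sum_a\psi_aA_a(w^\circ+s\pi)+2sQ[w^\circ,\pi]+s^2Q[\pi,\pi]+P\delta v .
\end{split}
\]
The first line is negligible by (\ref{eq:final}) and (\ref{eq:psi}). Every term of the second line is negligible by (\ref{eq:pi}), (\ref{eq:psi}) and (N1). For both values of $s$, Lemma~\ref{lm:shadow} now provides a motion whose position is $q^\circ+O(\epsilon)$. Finally, $\dot u=O(\sqrt\Delta+\sqrt{\epsilon\Delta}\,\lambda)=O(\Delta)$, so $f=O(\Delta)$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:bounds} and~\ref{as:rank}, there are $c,C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $D\in[1,\infty]$ and $L\in[0,1]$,
\[
c\ \le\ \frac{\cR(\epsilon,D,L)}{\epsilon\min\{D,1/\epsilon\}^{2^{-\ell}}+L^{2/3}\epsilon^{1/3}}\ \le\ C .
\]
The upper bound is attained by the observer (\ref{eq:ob1})--(\ref{eq:ob3}). The lower bound already holds for the single input $\tau=\tau_*$.
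\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:upper} at $t=T$. For the lower bound, it suffices to find pairs of motions at distance $O(\epsilon)$, because $\epsilon$ can then be replaced by $\epsilon/C$ before (\ref{eq:two}) is applied.

First take $u=u_*$ and $\theta=\epsilon$. Lemma~\ref{lm:shadow} applies to $(q_*,w_*)$. The resulting force $f=\phi(q_*,v_*,\tau_*)-\phi(q,v,\tau_*)$ is $O(\epsilon)$, so the motion is admissible. Comparison with the nominal motion gives $\cR\ge c\epsilon$.

Next suppose that $L>0$ and $h=(\epsilon/L)^{1/3}\le T$. Take $u=u_*$, $\theta=L\max\{0,t-T+h\}$ and $\pi=b\int_0^t\theta$. Then $\int_0^T\|\pi\|\le\epsilon$ and $\|\pi\|\le\epsilon^{2/3}$. Thus Lemma~\ref{lm:shadow} applies to $(q_*,w_*+\pi)$, with $f=O(\epsilon^{2/3})$. Since $\theta(T)=Lh$, we obtain $\cR\ge cL^{2/3}\epsilon^{1/3}$. If $L=0$ or $h>T$, the same bound follows from $L^{2/3}\epsilon^{1/3}\le\epsilon/T^2$.

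It remains to prove $\cR\ge c\epsilon\min\{D,1/\epsilon\}^{2^{-\ell}}$ for $\ell<\infty$. Use Lemma~\ref{lm:hide} with $\Delta=c'\min\{D,1/\epsilon\}$, where the constant $c'>0$ is so small that $C\Delta\le D$ and $\Delta\le\sigma^2/\epsilon$. If $\Delta\ge(2m)^{2^\ell}$, the lemma gives the bound. Otherwise $\min\{D,1/\epsilon\}$ is at most a constant, and the bound follows from $\cR\ge c\epsilon$.
\end{proof}

\begin{remark}
For a constant fault and $D=\infty$, the optimal error is of order $\epsilon^{1-2^{-\ell}}$. If the velocity were also measured with error $\epsilon$, integration of the last row of (\ref{eq:form}) would give error $O(\epsilon)$ at every depth. The factor $\epsilon^{-2^{-\ell}}$ is therefore caused by the missing velocity sensor. It cannot be seen in a linear model, since constant $M$ and $J$ give $\ell=\infty$. For $\ell=0$, the error is of order $\min\{D\epsilon,1\}$. In this case no method can dispense with a bound on the external torque, such as the one assumed in~\cite{zhang2023}.
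\end{remark}

\subsection{Estimation without a Velocity Bound}

A velocity bound cannot be verified from noisy positions. It is unnecessary if all vibrations push the system toward one side, because the resulting drift then limits their energy. The definiteness condition below also appears as an obstruction to controllability in~\cite{bullo2005}.

\begin{theorem}\label{th:lmi}
Let Assumption~\ref{as:rank} hold near $q_c$, and let $\|G(q_c)\|\le U$. Suppose that some $\eta\in\R^n$ satisfies, at $q_c$, the LMI
\begin{equation}\label{eq:lmi}
\eta^\top Y_a=0\quad(a=1,\ldots,m),\qquad \big[\,\eta^\top\langle Y_a:Y_{a'}\rangle\,\big]_{a,a'=1}^m<0 .
\end{equation}
Let $\Omega$ be a sufficiently small ball centered at $q_c$. Then, with $V=D=\infty$ and $L=0$,
\[
c\,\epsilon^{1-2^{-\ell}}\le\cR\le C\epsilon^{1-2^{-\ell}} .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:main}, with rest at $q_c$ as the nominal motion. The upper bound is trivial for $\ell=0$, so let $\ell\ge1$.

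By (\ref{eq:lmi}), $\eta=W^\top(q_c)\eta_0$ for some $\eta_0$, and the form $\eta_0^\top B(q_c)[u,u]$ is positive definite. Define
\[
\Phi=\big(\eta_0+kW(q_c)(q-q_c)\big)^\top w .
\]
At $q=q_c$, the part of $\dot\Phi$ that is quadratic in $v$ equals
\[
\eta_0^\top\Big(B[u,u]+\sum_au_aA_aw+Q[w,w]\Big)+k\|w\|^2 .
\]
It is positive definite for a large fixed $k$, and remains so on a small ball $\Omega$. Since $|\Phi|\le C\|v\|$, every admissible motion satisfies
\[
\dot\Phi\ge c\|v\|^2-C\ge c'\Phi^2-C .
\]
On $\cI=[T/3,2T/3]$, a sufficiently large positive value of $\Phi$ would force a blow-up before time $T$. A sufficiently large negative value would force a backward blow-up after time $0$. Hence $|\Phi|\le C$ on $\cI$, and $\int_\cI\|v\|^2\le C$. By (\ref{eq:form}), $q$ and $w$ have uniformly bounded supremum and total variation on $\cI$.

From now on, norms and negligible signals refer to $\cI$. Integration by parts shows that (N1) holds for multipliers with uniformly bounded supremum and total variation. It also gives the implication
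\begin{equation}\label{eq:interp}
h\equiv0,\quad \dot h\equiv r\qquad\Longrightarrow\qquad \|h\|_{L^2}^2\le C\epsilon\,(\epsilon+\|r\|_{L^1}).
\end{equation}
Indeed, $h=h_0+O(\epsilon)$ with $\dot h_0=r$ and $h_0\equiv0$. The mean of $h_0$ is $O(\epsilon)$, so $\|h_0\|_\infty\le C\epsilon+\|r\|_{L^1}$. Integrating $h_0^\top h_0$ by parts proves (\ref{eq:interp}).

Consider two admissible motions with the same $\tau$ and $\|q-q'\|\le2\epsilon$, and denote their differences by $\delta$. We have
\[
\delta v=Z^{-1}(q)\,\delta\dot q+\big(Z^{-1}(q)-Z^{-1}(q')\big)\dot q'\equiv0 .
\]
Therefore, $\delta u_aA_aw$, $Q[w+w',\delta w]$ and $P\delta v$ are negligible. Replacing $q'$ by $q$ in the coefficients of (\ref{eq:form}) costs $O(\epsilon)$ in $L^1$. In each layer $j\ge1$, it follows that
\begin{equation}\label{eq:diff}
\delta\dot w_j\equiv r_j+b_j\delta\theta,\qquad r=\sum_au_a'A_a(q)\delta w,
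\end{equation}
where $b_j=0$ for $j<\ell$. Let $d_j=\epsilon+\max_{i\ge j}\|\delta w_i\|_{L^2}$. Lemma~\ref{lm:form} and the Cauchy--Schwarz inequality give $\|r_j\|_{L^1}\le Cd_{j-1}$.

Integrate the last row of (\ref{eq:diff}) against a fixed smooth function that has integral one and vanishes at the ends of $\cI$. Since $\delta w\equiv0$, this yields $|\delta\theta|\le Cd_{\ell-1}$. Now (\ref{eq:interp}) gives
\[
d_0^2\le C\epsilon,\qquad d_j^2\le C\epsilon\,d_{j-1}\quad(1\le j\le\ell),
\]
where the first inequality uses $\|\delta\dot w\|_{L^1}\le C$. For finite $\ell$, induction gives $d_{\ell-1}\le C\epsilon^{1-2^{-\ell}}$. For $\ell=\infty$, the inequality with $j=\infty$ gives $d_\infty\le C\epsilon$. In both cases $|\delta\theta|\le C\epsilon^{1-2^{-\ell}}$. An estimator that returns the fault of any admissible motion consistent with $(y,\tau)$ thus attains the upper bound.
\end{proof}

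\section{Case Studies}\label{sec:case}

In this section, we compute the depth analytically. Let $J=\partial x/\partial q$ have rank $m$, where $x(q)\in\R^m$ is the contact coordinate. Let $\Xi=JM^{-1}J^\top$ be the inverse of the operational space inertia~\cite{khatib}. The field $Y_a$ is the gradient of $x_a$ in the metric $M$. Symmetry of the Hessian gives the known identity $\langle Y_a:\operatorname{grad}\varphi\rangle=\operatorname{grad}(Y_a\varphi)$~\cite{crouch}. Since $Y_ax_{a'}=\Xi_{aa'}$, we obtain
\begin{equation}\label{eq:grad}
M\cD_j=\spn\big\{dx_a,\ d(Y_{a_k}\cdots Y_{a_1}\Xi_{aa'}):\ 0\le k\le j\big\}.
\end{equation}
Hence $\ell\ge1$ exactly when the fault does work on some infinitesimal displacement that preserves both the contact position and the operational space inertia. Counting the functions in (\ref{eq:grad}) gives
\[
\dim\cD_j\le n_j:=m+\frac{m(m+1)}2\,(1+m+\cdots+m^j).
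\]
If $\dim\cD_0=n_0$, the fields $Y_a$ and $\langle Y_a:Y_{a'}\rangle$, $a\le a'$, are independent, so the LMI (\ref{eq:lmi}) is feasible.

\subsection{Case 1: Generic Inertia Matrices}

\begin{proposition}\label{pr:generic}
Fix $x$ and $q_c$. For an open dense set of Taylor polynomials of $M$ at $q_c$, of sufficiently high degree, and for all $E(q_c)$ outside a proper subspace, Assumption~\ref{as:rank} holds near $q_c$ and $\ell=\min\{j\ge0:n\le n_j\}$.
\end{proposition}

\begin{proof}
Let $j_*$ be this minimum. It suffices to show that generically $\dim\cD_j(q_c)=\min\{n,n_j\}$ for $j\le j_*$. These maximal ranks persist near $q_c$, and the excluded subspace is $M\cD_{j_*-1}(q_c)$. The relevant minors are rational in finitely many derivatives of $M$, so one example is enough.

Use coordinates $(x,z)$ with $z(q_c)=0$. Order the labels $(a_k,\ldots,a_1;a,a')$, $a\le a'$, by increasing $k$, and assign the first $n-m$ labels to the entries of $z$. Put $z_\iota=0$ for each unused label $\iota$. Define the entries of the symmetric matrix $M^{-1}$ by
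\[
(M^{-1})_{x_ax_{a'}}=\delta_{aa'}+z_{(;a,a')},\qquad (M^{-1})_{x_az_\iota}=z_{a\iota},\qquad (M^{-1})_{zz}=I,
\]
where $a\iota$ is $\iota$ with $a$ prefixed. This matrix is positive definite near $q_c$, and $Y_az_\iota=z_{a\iota}$. The nonzero differentials in (\ref{eq:grad}) are then distinct coordinate differentials, and their number is $\min\{n,n_j\}$.
\end{proof}

Table~\ref{tab:dof} lists the resulting orders.

\begin{table}[htbp]
\centering
\caption{Numbers $n$ of DoF for which the optimal error of a generic system has the given order, for a constant fault and an unbounded contact force.}
\label{tab:dof}
\begin{tabular}{lccc}
\toprule
Unknown contact & order $1$ & order $\epsilon^{1/2}$ & order $\epsilon^{3/4}$\\
\midrule
One joint torque ($m=1$) & 2 & 3 & 4\\
Planar point force ($m=2$) & 3--5 & 6--11 & 12--23\\
Spatial point force ($m=3$) & 4--9 & 10--27 & 28--81\\
Full wrench ($m=6$) & 7--27 & 28--153 & 154--909\\
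\bottomrule
\end{tabular}
\end{table}

\subsection{Case 2: Revolute Manipulators}

Inertia matrices of manipulators form a special family, so they need a separate argument. Consider a spatial serial arm with $n\ge4$ revolute joints and a contact point $x\in\R^3$ on the last link. Its parameters are the joint axes, the contact point, the link inertias, and positive rotor inertias added to the diagonal of $M$.

\begin{proposition}\label{pr:arm}
For almost all parameters and almost all $q$, $\dim\cD_0=\min\{n,9\}$. Near such a configuration, under Assumptions~\ref{as:bounds} and~\ref{as:rank}, the following statements hold.

(a). If $n\le9$, every fault has depth $0$, and $\cR(\epsilon,\infty,L)\ge c$.

(b). If $n\ge10$ and $E(q)$ lies outside the nine-dimensional space $M\cD_0(q)$, then $\cR(\epsilon,\infty,L)\le C(\epsilon^{1/2}+L^{2/3}\epsilon^{1/3})$. Moreover, the LMI (\ref{eq:lmi}) is feasible.
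\end{proposition}

\begin{proof}
By (\ref{eq:grad}), $\dim\cD_0$ is the rank of the Jacobian of $q\mapsto(x,\Xi)\in\R^9$. Its minors are analytic on the connected space of parameters and configurations, so one example of full rank suffices. By continuity, we may take zero link inertias. Then $\Xi=\sum_i\beta_iJ_iJ_i^\top$, where $\beta_i$ is the inverse rotor inertia and $J_i$ is the $i$-th column of $J$. Again by continuity, we may allow $\beta_i=0$.

Let $k_i$ be the unit axis of joint $i$. At a given configuration, $J_i$ can be any vector orthogonal to $k_i$, and
\[
\frac{\partial J_i}{\partial q_p}=k_p\times J_i\quad(p\le i),\qquad \frac{\partial J_i}{\partial q_p}=k_i\times J_p\quad(p\ge i).
\]
Start with three joints that have $J_i=\one_i$, $(k_1,k_2,k_3)=(\one_2,\one_3,\one_1)$ and distinct $\beta_i>0$. Their three Jacobian columns are independent. Add a joint with $\beta=0$, axis $k$ and column $z\perp k$ in $J$. This leaves the existing columns unchanged. If the joint is added at the base or at the tip, its column is, respectively,
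\[
\big(z,\ [k]_\times\Xi-\Xi[k]_\times\big),\qquad
\Big(z,\ \sum_{i=1}^3\beta_i\big((k_i\times z)\one_i^\top+\one_i(k_i\times z)^\top\big)\Big),
\]
where $[k]_\times$ is the cross product matrix.

The pairs $(k,z)$ span $\R^6$, and $\Xi$ is diagonal with distinct entries. Hence the columns of the first kind span all pairs of a vector and a symmetric matrix with zero diagonal. The columns of the second kind have the diagonal entries $2\beta_iz^\top(\one_i\times k_i)$, which take arbitrary values. The two kinds together span $\R^9$. We can therefore add joints one at a time and increase the rank at each step until it equals nine. Statements (a) and (b) now follow from Theorem~\ref{th:main} and $n_0=9$.
\end{proof}

A generic seven-joint arm thus has four redundant joints with respect to a point contact, but its worst-case error for a constant fault is still of order $\min\{D\epsilon,1\}$.

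\subsection{Case 3: Pendulums on a Cart}

Consider a cart of mass $m_0>0$ and position $x$, driven by an unknown horizontal force. It carries $n-1$ separate pendulums with point masses $m_i>0$, distinct lengths $l_i$, and angles $\varphi_i\in(-\pi/2,\pi/2)$ from the vertical. The fault is a torque at one of the pivots.

\begin{proposition}\label{pr:cart}
Near almost every configuration, Assumption~\ref{as:rank} holds and $\ell=n-2$.
\end{proposition}

\begin{proof}
Direct computation gives $\Xi=1/\Lambda$ and $Y_1=X/\Lambda$, where
\[
\Lambda=m_0+\sum_im_i\sin^2\varphi_i,\qquad X=\frac{\partial}{\partial x}-\sum_i\frac{\cos\varphi_i}{l_i}\frac{\partial}{\partial\varphi_i}.
\]
By induction, $Y_1^k\Xi$ is a function of $\Lambda,X\Lambda,\ldots,X^k\Lambda$ whose derivative with respect to the last argument is $-\Lambda^{-k-2}$. Hence (\ref{eq:grad}) is spanned by $dx$ and $d(X^k\Lambda)$, $k\le j$.

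Substitute $\sin\varphi_i=\tanh z_i$, so that $Xz_i=-1/l_i$. Then
\[
\frac{\partial(X^k\Lambda)}{\partial z_i}=h_i^{(k)}(0),\qquad h_i(s)=m_i\,(\tanh^2)'(z_i-s/l_i).
\]
As $s\to\infty$, the analytic functions $h_i$ decay at the distinct exponential rates $2/l_i$. They are therefore linearly independent, and no subfamily has an identically zero Wronskian. A shift of $s$ is a shift of $z$, so by analyticity all these Wronskians are nonzero at $s=0$ for almost every $z$. The Wronskian of the whole family gives $\dim\cD_j=j+2$ for $j\le n-2$. The Wronskian of the family without $h_i$ gives $d\varphi_i\notin M\cD_{n-3}$.
\end{proof}

For a constant fault and an unbounded force, the optimal error is thus of order $1$ with one pendulum, $\epsilon^{1/2}$ with two, and $\epsilon^{3/4}$ with three. The additional pendulums act as passive sensors of the hidden vibration, and every finite depth occurs in this family.

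\section{Conclusion}\label{sec:concl}

We have determined, up to constant factors, the optimal accuracy (\ref{eq:rate}) with which a scalar fault can be separated from an unknown contact force using noisy positions. The result holds over a finite horizon, for bounded velocities and in constant-rank regions, and an explicit observer attains it. When the force is unbounded, the error vanishes with the noise exactly when the fault has positive depth. For generic revolute arms with a point contact, this requires ten joints.

The analysis assumes an exact model with viscous friction, and the lower bound concerns worst-case oscillating forces. No experiments are reported. Dry friction, configurations at which the ranks change, and an observer that attains the same order without matrix inverses remain to be investigated.

\end{document}
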